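# The Price of Sample-Awareness: Validation Complexity of Efficient Augmentation Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-aware augmentation policies are learned by reweighting augmented samples against a small validation set. Existing theory suggests that this set only has to grow in proportion to the number $k$ of policy parameters. We show that polynomial-time algorithms obey a different law, already for least squares. Let $\kappa$ be the condition number of the weighted training loss. For each integer $j\ge1$, we give a polynomial-time algorithm that uses $\tilde O(k^j)$ validation samples, whatever the model dimension. Up to a small additive error, its excess risk is within the factor
$$\coth^2\Big(2j\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)$$
of the global bilevel optimum. Under the noisy XOR hypothesis this constant is exactly optimal, even with $k^{j+0.49}$ samples. A factor $1+\alpha$ therefore costs about $k^{(\sqrt\kappa/8)\ln(4/\alpha)}$ validation samples. By comparison, exhaustive search needs $O(k)$, and dataset-level policies need $O(\log k)$ in polynomial time. If the policy also reads the predictions of the task model, the exponent rises to $\Omega(1/\alpha)$.

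## 1 Introduction

A transformation that helps on one training sample can harm another. AutoAugment (Cubuk et al. 2019) ignores this and selects one distribution of transformations for the whole dataset. MetaAugment (Zhou et al. 2021) lets a policy network weight each augmented sample. It poses a bilevel problem: choose the policy so that the model trained on the weighted loss does best on validation data.

This approach rests on two expectations. The first is computational: a short lookahead of the training process should replace retraining under every candidate policy. The second is statistical: a small policy should need only a small validation set. Zhou et al. hold out 1,000 CIFAR images and keep the policy shallow, partly to avoid overfitting them.

Each expectation has some theoretical support, but for different algorithms. The convergence theorems of MetaAugment bound gradient norms and make no comparison with the best policy. The usual oracle inequalities make that comparison but assume a global search over policies. This leaves the central question open:

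> How much validation data does an *efficient* algorithm need to compete with the best sample-aware policy?

In this paper, we answer the question for least squares and policies that are affine in their parameters. The answer is a trade-off between the size of the validation set and the approximation ratio, governed by Chebyshev polynomials. Table 1 gives an example.

| Validation samples | $\tilde O(k)$ | $\tilde O(k^2)$ | $\tilde O(k^3)$ | $\tilde O(k^4)$ | $\tilde O(k^5)$ |
|---|---|---|---|---|---|
| Exhaustive search | 1 | 1 | 1 | 1 | 1 |
| Polynomial time | 6.89 | 2.26 | 1.43 | 1.18 | 1.07 |

*Table 1: Best ratio to the bilevel optimum for $\kappa=100$. Optimality of the last row assumes the noisy XOR hypothesis.*

We make three contributions:

1) We give a polynomial-time algorithm that approaches the global optimum of the nonconvex bilevel problem. Its validation size does not depend on the model dimension. It allows arbitrary policy features and heavy-tailed validation data, and its guarantee is unconditional.

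2) We prove a conditional lower bound with the same constant. It holds even if the policy only decides, for each of $k$ groups of samples, how often to apply one fixed flip. Dataset-level policies have no such gap, so sample-awareness is its cause.

3) We separate the two designs considered by Zhou et al. Letting the policy read the task model raises the exponent from $O(\log(1/\alpha))$ to $\Omega(1/\alpha)$, even when training is a contraction.

## 2 Related Work

**Learned Augmentation and Sample Reweighting.** MetaAugment adapts the one-step updates of Ren et al. (2018) and Shu et al. (2019). Known global guarantees for reweighting use extra structure. Tupitsa et al. (2024) compete with sources drawn from the target distribution, and Xiao and Chen (2024) use Polyak–Łojasiewicz conditions. Das et al. (2026) quantify the benefit of a longer lookahead when the outer objective is convex. We assume none of these. Streeter (2019) shows that choosing optimal loss weights is NP-hard. Such hardness does not limit a learner that may return any model, since with enough validation data it can train on that data directly.

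**Validation Complexity.** Mansour et al. (2021) and Oymak, Li, and Soltanolkotabi (2021) bound the validation size, up to logarithms, by the number of mixture weights or hyperparameters, given a global search. Bao et al. (2021) bound the generalization gap of gradient-based tuning by stability, and Vicol et al. (2022) show that joint training can leak validation data into the model. To our knowledge, no earlier work determines what efficient algorithms need in order to compete with the optimum.

**Statistical–Computational Trade-offs.** The closest results concern sparse halfspaces (Daniely, Linial, and Shalev-Shwartz 2013) and tensor completion (Barak and Moitra 2016). Our reductions follow their idea of turning a learner into a test for random constraints. Nuclear norms of square unfoldings come from tensor recovery (Mu et al. 2014). Here the tensor is seen through arbitrary noncommuting matrices, so no incoherence is available. Lemma 1 removes this obstacle. It is an operator counterpart of the degree reweighting of Hsieh, Kothari, and Mohanty (2023), and it uses the determinant potential of optimal design (Kiefer and Wolfowitz 1960).

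## 3 Methodology

### 3.1 Sample-Aware Augmentation for Least Squares

We are given an arbitrary training set $\{(x_i,y_i)\}_{i=1}^n$ and transformations $\mathcal T_1,\dots,\mathcal T_K$. Let $z_{ir}\in\mathbb R^d$ be the fixed feature vector of $\mathcal T_r(x_i)$. The task model predicts $\langle w,z\rangle$. The policy assigns the weights
$$P_{ir}(\theta)=\phi_0(i,r)+\sum_{l=1}^k\theta_l\,\phi_l(i,r),\qquad\theta\in\Theta,$$
where $\Theta\subset\mathbb R^k$ is compact and the features $\phi_l$ are known and arbitrary. This describes a linear head on a frozen feature extractor. We use two special cases.

- A *dataset-level* policy has $P_{ir}=\theta_r$, with $\theta$ in the simplex and $k=K$.
- A *grouped* policy splits the samples into $k$ groups and has one transformation besides the identity. In group $l$, the transformed copy has weight $\theta_l\in[0,1]$ and the original has weight $1-\theta_l$.

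The weighted training loss is
$$\mathcal L^{tr}(w,\theta)=\frac1{2n}\sum_{i,r}P_{ir}(\theta)\big(\langle w,z_{ir}\rangle-y_i\big)^2 .$$
Its gradient is $A(\theta)w-b(\theta)$. Here $A(\theta)=A_0+\sum_l\theta_lA_l$ and $b(\theta)=b_0+\sum_l\theta_lb_l$, with
$$A_l=\frac1n\sum_{i,r}\phi_l(i,r)z_{ir}z_{ir}^\top,\qquad b_l=\frac1n\sum_{i,r}\phi_l(i,r)y_iz_{ir}.$$

The validation set consists of $m$ independent pairs $(z,y)$ from the target distribution. For constants $\sigma\ge1$ and $\kappa>1$, we assume:

**(A1)** $\mathbb E[zz^\top]=I$, the vector $v=\mathbb E[yz]$ has $\|v\|\le1$, and $\mathbb E[(y-\langle w,z\rangle)^2zz^\top]\preceq\sigma^2I$ whenever $\|w\|\le1$.

**(A2)** $I\preceq A(\theta)\preceq\kappa I$ for all $\theta\in\Theta$.

The first part of (A1) is a choice of coordinates when the input covariance is known, for example from unlabeled data. Then $\kappa$ measures how much weighted augmentation distorts that covariance. The last part of (A1) needs only bounded fourth moments in each direction.

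The excess squared error of $w$ is $\mathcal E(w)=\|w-v\|^2$. The population form of the bilevel problem of Zhou et al. is
$$\mathrm{OPT}=\min_{\theta\in\Theta}\mathcal E(w^*(\theta))\quad\text{subject to}\quad w^*(\theta)=\arg\min_w\mathcal L^{tr}(w,\theta).\tag{1}$$
A learner may return any model $\hat w$. MetaAugment also uses this freedom, since its policy changes during training.

Call a pair $(\Gamma,\beta)$ with $\Gamma\ge1$ and $\beta>0$ **feasible** if the following holds for all fixed $\sigma$ and $\varepsilon>0$. Some randomized polynomial-time algorithm uses $O(k^\beta)$ validation samples and, on every instance, satisfies
$$\mathcal E(\hat w)\le\Gamma\cdot\mathrm{OPT}+\varepsilon\tag{2}$$
with probability at least $2/3$. The hidden constant may not depend on $d$, $n$ or $K$. We ignore rounding in standard linear algebra and Gaussian sampling.

Our results use the constants
$$a=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\mu_p=\frac1{\cosh(pa)},\qquad\Gamma_p=\frac1{1-\mu_p^2}=\coth^2(pa).$$
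The sequence $\Gamma_p$ decreases to $1$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms.

### 3.2 Proposed Lifted Lookahead Algorithm

A lookahead of $2j$ training steps moves $w$ by a polynomial of degree $2j$ in $\theta$. Optimizing this polynomial is a nonconvex problem. Freeing all its coefficients makes the problem convex, but leaves about $k^{2j}$ unknowns. We instead split the lookahead into two halves and control their coupling with a nuclear norm.

Let $\mathcal W_j$ be the span of all products of at most $j$ matrices from $A_0,\dots,A_k$, including the empty product $I$. The first half of the lookahead produces a vector in
$$E(w)=\operatorname{span}\{W(b_l-A_lw):W\in\mathcal W_{j-1},\ 0\le l\le k\},$$
and the second half applies a matrix in $\mathcal W_j$ to it. Both spaces have dimension at most $N=2(k+1)^j$.

Let the columns of $V$ be an orthonormal basis of $E(w)$. Let $S_1,S_2,\dots$ be a basis of $\{WV:W\in\mathcal W_j\}$. For $g\in\mathbb R^d$, write $H(g)$ for the matrix with rows $g^\top S_i$. Its adjoint is $H^*(Y)=\sum_iS_iY_i$, where $Y_i^\top$ is row $i$ of $Y$. The choice of basis is essential. Lemma 1 computes a *balanced* one, in which validation noise has small operator norm and every true lookahead has small nuclear norm.

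Given $\varepsilon,\delta\in(0,1)$, put $\Gamma=\Gamma_{2j}$ and
$$\Lambda=\sqrt{5N\log_2(2N)},\qquad T=\lceil512\Gamma^2/\varepsilon\rceil,\qquad L=\ln(2NT/\delta),$$
$$\zeta=\frac{\varepsilon}{12\Gamma},\qquad B=\lceil(128\Lambda\sigma/\zeta)^2L\rceil,\qquad\tau=\sigma\sqrt{B/L}.$$
The map $\operatorname{clip}_\tau$ replaces each singular value $\lambda$ of a matrix by $\min(\lambda,\tau)$.

> **Algorithm 1: Lifted Lookahead**
>
> Set $w^{(0)}=0$. For $t=0,\dots,T-1$:
>
> 1. Compute $E(w^{(t)})$ and a balanced basis. If $E(w^{(t)})=\{0\}$, set $D_t=0$ and go to step 4.
> 2. On $B$ fresh validation samples, let $\hat H$ be the average of $\operatorname{clip}_\tau H(g)$, where $g=(y-\langle w^{(t)},z\rangle)z$.
> 3. Find $\hat Y$ that maximizes $\langle\hat H,Y\rangle$ to accuracy $\zeta$, subject to $\|Y\|_*\le32\Lambda$ and $\|H^*(Y)\|\le8$. Set $D_t=H^*(\hat Y)$.
> 4. Let $w^{(t+1)}$ be the projection of $w^{(t)}+\frac{2\Gamma}{t+2}D_t$ onto the unit ball.
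>
> Return $\hat w=w^{(T)}$.

### 3.3 Validation Complexity Analysis

We state the results here and give the proofs in the Appendix. Two standard covering arguments provide the baselines.

**Proposition 1.** *Assume (A1) and (A2), and fix $\kappa,\sigma,\varepsilon$.*

*(a) Exhaustive search achieves (2) with $\Gamma=1$ from $O(k)$ validation samples.*

*(b) For dataset-level policies with $\frac1n\sum_iy_i^2\le\sigma^2$, a polynomial-time algorithm achieves (2) with $\Gamma=1$ from $O(\log k)$ validation samples.*

Our first theorem applies to every affine policy class.

**Theorem 1.** *Assume (A1) and (A2), and fix $j\ge1$. Algorithm 1 runs in polynomial time and uses*
$$m=O\Big(\frac{\Gamma_{2j}^4\,\sigma^2}{\varepsilon^3}\,N\log N\,\log\frac{N\Gamma_{2j}}{\varepsilon\delta}\Big),\qquad N=2(k+1)^j,$$
*validation samples, with a universal hidden constant. With probability at least $1-\delta$,*
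$$\mathcal E(\hat w)\le\Gamma_{2j}\cdot\mathrm{OPT}+\varepsilon .$$

The lower bounds use a standard average-case assumption, also called sparse learning parity with noise. It originates with Feige (2002) and Alekhnovich (2003). The threshold $q/2$ is supported by sum-of-squares lower bounds (Grigoriev 2001; Schoenebeck 2008).

**Noisy XOR Hypothesis.** Fix an integer $q\ge3$, a noise rate $\eta\in(0,\frac12)$ and $\beta'\in(0,q/2)$. Draw $M=\lceil k^{\beta'}\rceil$ independent uniform $q$-tuples $e$ of distinct indices in $\{1,\dots,k\}$, each with a sign $\chi_e$.

- In the *null* case, the signs are independent and uniform.
- In the *planted* case, $s\in\{\pm1\}^k$ is uniform, and $\chi_e$ is $\prod_{l\in e}s_l$, negated independently with probability $\eta$.

The hypothesis states that no randomized polynomial-time test has acceptance probabilities in the two cases that differ by at least $1/2$ for all large $k$.

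**Theorem 2.** *Assume the noisy XOR hypothesis. Let $\kappa>1$ and let $p\ge2$ be an integer. If $\Gamma<\Gamma_p$ and $\beta<(p+1)/2$, then $(\Gamma,\beta)$ is not feasible. This holds even for Gaussian validation data and grouped policies whose transformation negates a fixed set of coordinates.*

In the hard instances, $\mathrm{OPT}$ is at most about $\tanh^2(pa)$, which is roughly $4p^2/\kappa$ for large $\kappa$. Yet no efficient learner reliably improves on the zero model, whose excess risk is $1$. The proof tolerates a small constant times $d$ validation samples. That is the order needed to learn without any training set.

**Corollary 1.** *Assume the noisy XOR hypothesis.*

*(a) If $j\ge1$ is an integer and $j<\beta<j+\frac12$, then $(\Gamma,\beta)$ is feasible if and only if $\Gamma\ge\Gamma_{2j}$.*

*(b) Let $\alpha>0$ and suppose $p=\lceil\operatorname{arsinh}(\alpha^{-1/2})/a\rceil\ge3$. The infimum of the $\beta$ for which $(1+\alpha,\beta)$ is feasible lies in $[\,p/2,\lceil p/2\rceil\,]$.*

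The exponent in (b) is exact for even $p$ and known within $1/2$ for odd $p$. It is asymptotic to $(\sqrt\kappa/8)\ln(4/\alpha)$ as $\kappa\to\infty$ and $\alpha\to0$. In particular, no fixed power of $k$ gives ratio $1$.

We now let the policy read the task model, in the simplest way: $\phi_l(i,r)$ may depend on the prediction $\langle w,z_{ir}\rangle$. As in MetaAugment, no derivative is taken through the weights. The training direction is then $A(\theta,w)w-b(\theta,w)$, and $w^*(\theta)$ in (1) is defined as its zero. Call an instance *weakly coupled* if $A(\theta,w)=I$ identically and $w\mapsto b(\theta,w)$ is $\frac14$-Lipschitz. The zero is then unique, and training converges to it geometrically.

**Theorem 3.** *Assume the noisy XOR hypothesis. For each integer $q\ge3$ and each $\beta<q/2$, the pair $(1+\frac1{50q},\beta)$ is not feasible on weakly coupled instances.*

Thus ratio $1+\alpha$ requires $k^{\Omega(1/\alpha)}$ samples. Without the dependence on $w$, Theorem 1 handles instances with $A=I$ using $\tilde O(k)$ samples for every fixed $\alpha>0$.

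## 4 Conclusions

For sample-aware augmentation, the number of policy parameters does not by itself determine how much validation data an efficient learner needs. In least squares we have found the exact ratio attainable with $\tilde O(k^j)$ samples for every $j$, assuming the noisy XOR hypothesis.

The lower bounds are worst-case, and their training sets are not drawn from the target distribution. For $j+\frac12\le\beta<j+1$, we only know that the optimal ratio lies between $\Gamma_{2j+1}$ and $\Gamma_{2j}$. We do not have an upper bound that matches Theorem 3, or one for other losses.

# Appendix

## A Useful Lemmas

**Lemma 1 (balanced basis).** *Let $\mathcal S$ be a linear space of $d\times n_2$ matrices with dimension $n_1$, where $1\le n_1,n_2\le N$. One can compute in polynomial time a basis $S_1,\dots,S_{n_1}$ such that*

*(i) $\sum_iS_i^\top S_i\preceq I$;*

*(ii) every $S=\sum_ic_iS_i$ satisfies $\|S\|_F\le\|c\|\le\Lambda\|S\|$.*

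*Proof.* Start with $\Omega=I_{n_2}$. Take a basis that is orthonormal for the inner product $\langle S,S'\rangle_\Omega=\operatorname{tr}(S\Omega S'^\top)$. If (i) fails, choose a unit vector $\xi$ with $\sum_i\|S_i\xi\|^2>1$, replace $\Omega$ by $\Omega+\xi\xi^\top$, and repeat.

After an update, the previous basis has Gram matrix $I+G$, where $G_{ii'}=\langle S_i\xi,S_{i'}\xi\rangle$. Since $G\succeq0$, we have $\det(I+G)\ge1+\operatorname{tr}G>2$. So each update more than doubles the Gram determinant of any fixed basis.

After $t$ updates, $\Omega\preceq(1+t)I$. That determinant has therefore grown by a factor of at most $(1+t)^{n_1}$, which gives $t\le N\log_2(1+t)$. The function $t/\log_2(1+t)$ is increasing. It exceeds $N$ at $t_0=4N\log_2(2N)$, because $1+t_0<(2N)^4$. Hence the procedure stops after fewer than $t_0$ updates.

At that point (i) holds, $\Omega\succeq I$, and $\operatorname{tr}\Omega\le N+t_0\le\Lambda^2$. Since $\|c\|^2=\operatorname{tr}(S\Omega S^\top)$, (ii) follows. ∎

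The next lemma is a form of the estimator of Minsker (2018).

**Lemma 2 (clipped mean).** *Let $Z$ be a random matrix with at most $N$ rows and at most $N$ columns. Suppose $\mathbb E ZZ^\top\preceq\sigma^2I$ and $\mathbb E Z^\top Z\preceq\sigma^2I$. For $L>0$ and $\tau=\sigma\sqrt{B/L}$, let $\hat Z$ be the average of $B$ independent copies of $\operatorname{clip}_\tau Z$. With probability at least $1-2Ne^{-L}$,*
$$\|\hat Z-\mathbb EZ\|\le4\sigma\sqrt{L/B}.$$

*Proof.* We have $(\lambda-\tau)_+\le\lambda^2/\tau$. For unit vectors $c$ and $\xi$, the singular value decomposition and Cauchy–Schwarz give
$$|c^\top(Z-\operatorname{clip}_\tau Z)\xi|\le\|Z^\top c\|\,\|Z\xi\|/\tau .$$
Thus the bias has norm at most $\sigma^2/\tau$.

We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $X_i$ be independent centered $n_1\times n_2$ matrices of norm at most $R$, and suppose $\sum_i\mathbb EX_iX_i^\top$ and $\sum_i\mathbb EX_i^\top X_i$ have norm at most $V_0$. Then
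$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le(n_1+n_2)\exp\Big(-\frac{x^2/2}{V_0+Rx/3}\Big).$$
Clipping and centering do not increase either second moment, so we may take $R=2\tau$ and $V_0=B\sigma^2$. With $x=\sqrt{2V_0L}+\frac23RL$, the total error is at most $(1+\sqrt2+\frac43)\sigma\sqrt{L/B}$. ∎

Let $C_p$ be the Chebyshev polynomial of the first kind, and define
$$R_p(\lambda)=\mu_p\,C_p\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big).$$
Since $\cosh a=\frac{\kappa+1}{\kappa-1}$, we have $R_p(0)=1$. Also $|R_p|\le\mu_p$ on $[1,\kappa]$, and $R_p(\lambda_i)=(-1)^i\mu_p$ at certain points $1=\lambda_0<\dots<\lambda_p=\kappa$.

**Lemma 3 (progress of a lookahead).** *Let $\theta\in\Theta$, $w^*=w^*(\theta)$ and $w\in\mathbb R^d$. There are $W\in\mathcal W_j$ and $\xi\in E(w)$ such that $\|W\|\le4$, both $\|\xi\|$ and $\|W\xi\|$ are at most $2\|w^*-w\|$, and*
$$2\langle v-w,W\xi\rangle\ge\mathcal E(w)/\Gamma_{2j}-\mathcal E(w^*).$$

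*Proof.* Put $R=R_j(A(\theta))$, so that $\|R\|\le\mu_j<1$. Define
$$\xi=(I-R)(w^*-w),\qquad W=\frac2{2-\mu_j^2}(I+R).$$
The function $(1-R_j(\lambda))/\lambda$ is a polynomial of degree $j-1$, and $A(\theta)(w^*-w)=b(\theta)-A(\theta)w$. Hence $\xi\in E(w)$. Also $W\in\mathcal W_j$, $\|W\|\le4$ and $\|\xi\|\le2\|w^*-w\|$.

We have $W\xi=(I-Q)(w^*-w)$ for the symmetric matrix $Q=I-\frac2{2-\mu_j^2}(I-R^2)$. From $0\preceq R^2\preceq\mu_j^2I$,
$$\|Q\|\le\frac{\mu_j^2}{2-\mu_j^2}=\frac1{2\cosh^2(ja)-1}=\mu_{2j}.$$
This gives the bound on $\|W\xi\|$.

Let $u=v-w$ and $u'=w^*-v$, so that $w^*-w=u+u'$. Then
$$\begin{aligned}2\langle u,W\xi\rangle&=2\langle(I-Q)u,u\rangle+2\langle(I-Q)u,u'\rangle\\&\ge2\langle(I-Q)u,u\rangle-\|(I-Q)u\|^2-\|u'\|^2\\&=\|u\|^2-\|Qu\|^2-\|u'\|^2 .\end{aligned}$$
This is at least $(1-\mu_{2j}^2)\mathcal E(w)-\mathcal E(w^*)$. ∎

The next lemma is the classical worst case for Krylov methods (Greenbaum 1979), in the form we need.

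**Lemma 4 (extremal chain).** *Index coordinates by $0,\dots,p$. There are a lower bidiagonal square matrix $X$ and a vector $h\in\mathbb R^{p+1}$ such that*
$$I\preceq X^\top X\preceq\kappa I,\qquad(Xh)_t=0\ \text{ for }t\ge1,\qquad\|h\|^2=h_p=\mu_p^2 .$$

*Proof.* Let $D=\operatorname{diag}(\lambda_0,\dots,\lambda_p)$. Let $f$ have entries $f_i=(\lambda_i\prod_{i'\ne i}|\lambda_i-\lambda_{i'}|)^{-1/2}$. For every polynomial $\pi$ of degree less than $p$,
$$\langle R_p(D)f,\pi(D)Df\rangle=(-1)^p\mu_p\sum_i\frac{\pi(\lambda_i)}{\prod_{i'\ne i}(\lambda_i-\lambda_{i'})}=0,$$
because the sum is a divided difference of order $p$.

So $R_p(D)f$ is orthogonal to $\mathcal K=\operatorname{span}(Df,\dots,D^pf)$. Since $R_p(0)=1$, we also have $f-R_p(D)f\in\mathcal K$. The component of $f$ orthogonal to $\mathcal K$ is therefore $R_p(D)f$, which has norm $\mu_p\|f\|$.

The vectors $Df,\dots,D^{p+1}f$ are independent, by the Vandermonde determinant. Apply Gram–Schmidt to them. In the resulting basis:

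- $D$ is a symmetric tridiagonal matrix $J$;
- $Df$ is supported on coordinate $0$;
- $\mathcal K$ is the span of coordinates $0,\dots,p-1$.

Write $f$ in this basis and rescale it to a vector $h$ with $\|h\|=\mu_p$ and $h_p>0$. Then $h_p=\mu_p^2$.

Cholesky factorization in reverse coordinate order gives $J=X^\top X$ with $X$ lower bidiagonal and invertible. The vector $X^\top(Xh)=Jh$ is supported on coordinate $0$, and $X^\top$ is upper triangular. Hence $Xh$ is also supported on coordinate $0$. ∎

**Lemma 5 (reduction).** *Fix $q\ge3$ and $\eta\in(0,\frac12)$. Suppose that, from the tuples of a noisy XOR instance, one can build in polynomial time a training set and a policy class with $k$ parameters, with a distinct coordinate vector $o_e$ for each tuple. Take the target distribution*
$$z\sim\mathcal N(0,I),\qquad y=\langle v,z\rangle+\mathcal N(0,1),\qquad v=M^{-1/2}\sum_e\chi_eo_e .$$
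*Suppose that, for every $\beta'\in(0,q/2)$, the planted case has $\mathrm{OPT}\le c$ with probability $1-o(1)$. Under the noisy XOR hypothesis, no pair with $\Gamma c<1$ and $\beta<q/2$ is feasible on these instances.*

*Proof.* For $\|w\|\le1$ and $u=v-w$, the last matrix in (A1) equals $(1+\|u\|^2)I+2uu^\top\preceq13I$. So (A1) holds with $\sigma=4$.

Suppose the pair is feasible. Choose $\beta'\in(\beta,q/2)$, so that $m=o(M)$. Choose $\varepsilon,\rho>0$ with $\Gamma c+\varepsilon<1-\rho^2$. Given an XOR instance, we know $v$, so we can simulate the validation samples and run the learner. Accept if $\|\hat w-v\|^2<1-\rho^2$. In the planted case, this test accepts with probability at least $2/3-o(1)$.

Now consider the null case, and let $\mathcal G$ be the event $\langle\hat w,v\rangle>\rho\|\hat w\|$. Outside $\mathcal G$,
$$\|\hat w-v\|^2\ge1-2\rho\|\hat w\|+\|\hat w\|^2\ge1-\rho^2,$$
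so the test rejects.

Compare with the experiment in which the validation labels are independent $\mathcal N(0,2)$ variables. There $\hat w$ is independent of $\chi$, because the training set depends only on the tuples. By Hoeffding's inequality, $\mathcal G$ has probability at most $e^{-\rho^2M/2}$ in that experiment.

Given $\chi$, the likelihood ratio of one sample compares a standard bivariate normal of correlation $1/\sqrt2$ with an uncorrelated one. Its second moment under the latter is $1/(1-\frac12)=2$. Cauchy–Schwarz now gives
$$\Pr(\mathcal G)\le\big(2^me^{-\rho^2M/2}\big)^{1/2}=o(1).$$
The test therefore contradicts the hypothesis. ∎

## B Proof of Theorem 1

Write $\Gamma=\Gamma_{2j}$, and let $w^*=w^*(\theta)$ attain $\mathrm{OPT}$. All iterates lie in the unit ball, so $\mathcal E(w^{(t)})\le4$. We may therefore assume $\mathrm{OPT}\le4$. Then $\|w^*-w^{(t)}\|\le4$ for all $t$.

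**Estimation.** Fix $t$, condition on the past, and put $u=v-w^{(t)}$. Suppose first that $E(w^{(t)})\ne\{0\}$. By (A1), $\mathbb Eg=u$ and $\mathbb Egg^\top\preceq\sigma^2I$. Lemma 1(i) gives
$$\mathbb E\,H(g)^\top H(g)=\sum_iS_i^\top\mathbb E[gg^\top]S_i\preceq\sigma^2I .$$
For $S=\sum_ic_iS_i$, Lemma 1(ii) gives
$$c^\top\mathbb E[H(g)H(g)^\top]c=\mathbb E\|S^\top g\|^2\le\sigma^2\|S\|_F^2\le\sigma^2\|c\|^2 .$$
By Lemma 2 and a union bound, with probability at least $1-\delta$ every such iteration satisfies
$$\|\hat H-H(u)\|\le4\sigma\sqrt{L/B}\le\frac{\zeta}{32\Lambda}.$$
On this event, $|\langle\hat H-H(u),Y\rangle|\le\zeta$ for every $Y$ allowed in step 3.

**One iteration.** Take $W$ and $\xi$ from Lemma 3. Write $WV=\sum_ic_iS_i$ and set $Y^*=c\,(V^\top\xi)^\top$. Then $H^*(Y^*)=W\xi$, which has norm at most $8$. Moreover,
$$\|Y^*\|_*=\|c\|\,\|\xi\|\le\Lambda\|W\|\,\|\xi\|\le32\Lambda .$$
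So $Y^*$ is allowed in step 3. Hence
$$\langle u,D_t\rangle=\langle H(u),\hat Y\rangle\ge\langle\hat H,\hat Y\rangle-\zeta\ge\langle\hat H,Y^*\rangle-2\zeta\ge\langle u,W\xi\rangle-3\zeta .$$
If $E(w^{(t)})=\{0\}$, then $\xi=D_t=0$ and the same conclusion holds.

Let $\gamma_t=2\Gamma/(t+2)$. Projection onto the unit ball does not increase the distance to $v$. By Lemma 3 and $\|D_t\|\le8$,
$$\mathcal E(w^{(t+1)})\le\mathcal E(w^{(t)})-\gamma_t\Big(\frac{\mathcal E(w^{(t)})}\Gamma-\mathrm{OPT}-6\zeta\Big)+64\gamma_t^2 .$$

**Summation.** Put $\Delta_t=\mathcal E(w^{(t)})-\Gamma\,\mathrm{OPT}-6\Gamma\zeta$. The last inequality reads
$$\Delta_{t+1}\le\frac t{t+2}\Delta_t+\frac{256\Gamma^2}{(t+2)^2}.$$
Multiplying by $(t+1)(t+2)$ gives $(t+1)(t+2)\Delta_{t+1}\le t(t+1)\Delta_t+256\Gamma^2$. Summing over $t$ yields $\Delta_T\le256\Gamma^2/(T+1)\le\varepsilon/2$. Since $6\Gamma\zeta=\varepsilon/2$, the risk bound follows.

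**Cost.** The algorithm uses $m=TB$ samples, which is the stated bound. Step 3 is a semidefinite program of size polynomial in $N$ and $d$. Lemma 1(ii) implies $\|H^*(Y)\|\le\|Y\|_*$, so its constraint set lies between the nuclear-norm balls of radii $8$ and $32\Lambda$. The ellipsoid method therefore solves it to accuracy $\zeta$ in polynomial time. The other steps are polynomial by Lemma 1. ∎

## C Proof of Theorem 2

Take $q=p+1$, and take $X$ and $h$ from Lemma 4.

**The instance.** Give each tuple $e=(l_0,\dots,l_p)$ its own block of $p+1$ coordinates, and let $o_e$ be the last coordinate vector of that block. Put $n=d=(p+1)M$.

For each $e$ and each $t\in\{0,\dots,p\}$, create one training sample in group $l_t$. Its input is $\sqrt n$ times row $t$ of $X$, placed in block $e$. Its label is $\sqrt{n/M}\,(Xh)_t$. The feature map is the identity, and the transformation negates the even-numbered coordinates of every block.

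**Deterministic policies.** For $s\in\{\pm1\}^k$, let $\theta_l=(1-s_l)/2$. This policy transforms exactly the groups with $s_l=-1$. In block $e$, define
$$U_e=\operatorname{diag}\big(s_{l_0},\ s_{l_0}s_{l_1},\ \dots,\ s_{l_0}\cdots s_{l_p}\big).$$

Transforming row $0$ negates its only entry. Transforming row $t\ge1$ changes the relative sign of its two entries. The overall sign of such a row does not matter, because its label is zero. Therefore
$$\mathcal L^{tr}(w,\theta)=\frac12\sum_e\big\|XU_ew_e-M^{-1/2}Xh\big\|^2,$$
where $w_e$ is block $e$ of $w$.

The Hessian blocks $U_eX^\top XU_e$ have spectrum in $[1,\kappa]$. Since $A(\theta)$ is affine, (A2) then holds on all of $[0,1]^k$. The minimizer has blocks $M^{-1/2}U_eh$. Using $\|h\|^2=h_p=\mu_p^2$,
$$\mathcal E(w^*(\theta))=1+\mu_p^2-2\mu_p^2\cdot\frac1M\sum_e\chi_e\prod_{l\in e}s_l .$$

**The planted case.** Take $s$ to be the planted assignment. The last average is at least $1-3\eta$ with probability $1-o(1)$. On that event,
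$$\mathrm{OPT}\le1-\mu_p^2+6\eta=1/\Gamma_p+6\eta .$$
Since $\Gamma<\Gamma_p$, we can choose $\eta>0$ with $\Gamma(1/\Gamma_p+6\eta)<1$. Lemma 5 completes the proof. ∎

## D Proof of Theorem 3

We use the familiar fact that parity is a zigzag function of a sum. Let $\nu=1/(40q)$. For each integer $i$, let $\psi$ equal $(-1)^i\nu$ on the closed interval of length $\nu$ centered at $5\nu(q/2-i)$, and interpolate linearly between these intervals. The gaps have length $4\nu$, so $\psi$ is $\frac12$-Lipschitz.

**The instance.** Give each tuple $e$ a block of two coordinates, with $o_e$ the second. Write $\omega=\sqrt M\,w_e$. The transformations are the identity and negation. For each sample, the original has weight $(1+\vartheta)/2$ and the negated copy has weight $(1-\vartheta)/2$. Block $e$ has the following $q+3$ samples.

| Input | Label | $\vartheta$ |
|---|---|---|
| $(1/\sqrt{2q},\,0)$, one for each $l\in e$ | $5\nu\sqrt{2q}$ | $1-2\theta_l$ |
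| $(0,\,1/\sqrt2)$ | $0$ | $0$ |
| $(\frac12,\frac12)$ | $1$ | $\psi(\frac{\omega_1+\omega_2}2)$ |
| $(\frac12,-\frac12)$ | $-1$ | $\psi(\frac{\omega_1-\omega_2}2)$ |

Here $\theta\in[0,1]^k$ and $n=(q+3)M$. Multiply the inputs by $\sqrt n$ and the labels by $\sqrt{n/M}$.

In the last two rows, the argument of $\psi$ equals $\pm(q+3)^{-1/2}$ times the prediction on the augmented sample, with the sign determined by the transformation. So the weights have the permitted form.

Negation preserves $zz^\top$, and the outer products of the listed inputs sum to $I_2$. Hence $A(\theta,w)=I$. Block $e$ of $\sqrt M\,b(\theta,w)$ is
$$5\nu\sum_{l\in e}(1-2\theta_l)\,(1,0)+\psi\Big(\frac{\omega_1+\omega_2}2\Big)\Big(\frac12,\frac12\Big)-\psi\Big(\frac{\omega_1-\omega_2}2\Big)\Big(\frac12,-\frac12\Big).\tag{3}$$
The vectors $(\frac12,\pm\frac12)$ are orthogonal and have squared norm $\frac12$. So $b$ is $\frac14$-Lipschitz in $w$, and the instance is weakly coupled.

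**The planted case.** Take $\eta=1/10$ and $\theta_l=(1-s_l)/2$ for the planted assignment $s$. In block $e$, consider
$$\omega=\Big(5\nu\sum_{l\in e}s_l,\ \ \nu\prod_{l\in e}s_l\Big).$$
If $i$ of these signs are negative, the two arguments of $\psi$ are $5\nu(q/2-i)\pm\nu/2$. Both values of $\psi$ then equal $(-1)^i\nu=\omega_2$. So (3) equals $\omega$, and these blocks form the unique fixed point $w^*(\theta)$. Its excess risk is
$$1+\nu^2+\frac{25\nu^2}M\sum_e\Big(\sum_{l\in e}s_l\Big)^2-\frac{2\nu}M\sum_e\chi_e\prod_{l\in e}s_l .$$

Given $s$, the terms $(\sum_{l\in e}s_l)^2$ are independent and bounded. Their mean is
$$q+q(q-1)\frac{(\sum_{l=1}^ks_l)^2-k}{k(k-1)},$$
which tends to $q$ in probability. The last average tends to $1-2\eta=0.8$. The excess risk therefore converges in probability to
$$1+(25q+1)\nu^2-1.6\nu\le1+\frac{26}{1600q}-\frac{1}{25q}<1-\frac1{50q}.$$
Apply Lemma 5 with $c=1-\frac1{50q}$ and $\Gamma=1+\frac1{50q}$. ∎

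## E Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Part (a) combines Theorem 1 with Theorem 2 for $p=2j$. For (b), note that $\Gamma_p-1=1/\sinh^2(pa)$, so $p$ is the least index with $\Gamma_p\le1+\alpha$. Theorem 2 at index $p-1$ gives the lower bound. Theorem 1 with $j=\lceil p/2\rceil$ gives the upper bound. ∎

**Proposition 1.** Assume $\varepsilon\le1$. Suppose we have a list of $Q$ models computed from the training set. Project them onto the unit ball, which does not increase their risk.

We have $\mathcal E(w)=\|w\|^2-2\mathbb E[y\langle w,z\rangle]+\|v\|^2$, and $y\langle w,z\rangle$ has second moment at most $\sigma^2$. By Lemma 2 for scalars and a union bound, $O(\sigma^2\varepsilon^{-2}\log(2Q))$ samples select a model within $\varepsilon/2$ of the best in the list.

Put $0$ in the list. Since $\mathcal E(0)\le1$, we may assume $\mathrm{OPT}<1$, so the optimal $w^*=w^*(\theta)$ has $\|w^*\|\le2$. It suffices for the list to contain a point within $\varepsilon/6$ of $w^*$. By (A2), every $\theta'\in\Theta$ satisfies
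$$\|w^*(\theta')-w^*\|\le\|A(\theta')w^*-b(\theta')\|.\tag{4}$$

(a) Consider the pairs $(A(\theta'),b(\theta'))$ with $\|w^*(\theta')\|\le2$. In the norm $2\|A\|+\|b\|$, they lie in a ball of radius $4\kappa$ in a space of dimension at most $k+1$. They therefore contain an $(\varepsilon/6)$-net of size at most $(1+48\kappa/\varepsilon)^{k+1}$. By (4), the corresponding models form a suitable list.

(b) We use Maurey's sampling argument. The vectors $A_rw^*-b_r$ have norm at most $G=2\kappa+\sigma\sqrt\kappa$, and they have mean zero when $r$ is drawn from $\theta$. Let $\theta'$ be the empirical distribution of $J=\lceil36G^2/\varepsilon^2\rceil$ such draws. The expected square of the right side of (4) is at most $G^2/J\le(\varepsilon/6)^2$. So it suffices to train one model for each of the at most $k^J$ empirical distributions. This takes polynomial time, and $\log Q=O(\log k)$. ∎
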